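# Guaranteed Tensor Recovery with Nonlinear Bi-Lipschitz Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformed tensor nuclear norms restore incomplete or corrupted data by seeking low rank in a latent domain. Nonlinear transforms describe many more tensors than linear ones, but the exact recovery theory, including that of the adaptive tensor nuclear norm (ATNN), is linear. We extend both ATNN recovery theorems to nonlinear transforms. An $n\times n\times n_3$ tensor is generated tube by tube by a known bi-Lipschitz decoder of distortion $L$, from latent slices that have rank at most $R$ and are $\mu$-incoherent. The decoder is nearly homogeneous at very small and very large scales, as measured by a parameter $\kappa$. Entries are observed independently with probability $p$, and each observation is corrupted by an arbitrary value with probability $\rho<1/2$. We prove that the truth is the unique global minimizer of the recovery model once

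$$p\ge c_0(1-2\rho)^{-2}L^2\mu R\,n^{-1}\log(nn_3\log\kappa).$$

Under an additional alignment condition and a corresponding bound on $\rho$, a simple iteration converges to the truth from any starting point in polynomially many steps. At a higher sampling rate, the output layer may also be learned, provided that all candidate layers assign the same code to a tube.

## 1 Introduction

Hyperspectral images and videos are third-order tensors, and they often arrive with missing or grossly wrong entries. Repairing these two defects is known as *tensor completion* (TC) and *tensor robust principal component analysis* (TRPCA). The *tensor nuclear norm* (TNN) addresses both by transforming every tube and penalizing the nuclear norms of the resulting slices [Kilmer *et al.*, 2013; Lu *et al.*, 2019].

The ATNN of [Peng *et al.*, 2025] writes the target as

$$\mathcal T_0=\mathcal B_0\times_3\mathrm D, \tag{1}$$

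where $\mathrm D\in\mathbb R^{n_3\times r_3}$ is a *column-orthogonal matrix* (COM) and the slices of $\mathcal B_0$ have rank at most $R$. Under incoherence, Theorem 4 of that paper states exact completion for $p\gtrsim\mu R\log^2(n)/n$. Its Theorem 5 states exact removal of a small constant fraction of randomly placed errors for $R\lesssim n/(\mu\log^2n)$.

Other linear transforms are also covered by existing theory. [Song *et al.*, 2023] state a completion bound with one logarithm for unitary transforms, and [Ge *et al.*, 2024] treat injective linear ones. For matrices, [Yan *et al.*, 2026] and [Hariri, 2026] reach the optimal rate $\mu R\log(n)/n$ without joint incoherence.

Nonlinear transforms are used by S2NTNN [Luo *et al.*, 2022] and NTTNN [Li *et al.*, 2022]. Their lack of an exact recovery guarantee is the first challenge listed in [Peng *et al.*, 2025], and to our knowledge it has remained open. Nearby results give error bounds for scalar link functions [Davenport *et al.*, 2014; Ganti *et al.*, 2015] or use dense Gaussian measurements of a generative model [Bora *et al.*, 2017]. Table 1 summarizes the situation.

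| Work | Song *et al.* | Ge *et al.* | Yan *et al.*; Hariri | ATNN | S2NTNN; NTTNN | This paper |
|---|---|---|---|---|---|---|
| Transform | Unitary | Injective linear | None | COM | Nonlinear | Bi-Lipschitz |
| Exact recovery? | ✔ | ✔ | ✔ | ✔ | ✗ | ✔ |
| Power of the logarithm | 1 | 2 | 1 | 2 | – | 1 |

Table 1: Stated completion guarantees. The incoherence assumptions differ between columns.

A nonlinear theory faces three obstacles:

1) At low sampling rates a typical tube has too few observations to invert the transform.
2) The model is nonconvex, so a dual certificate does not establish global optimality.
3) Standard bounds for Lipschitz losses leave a positive error even when the data are noiseless.

We overcome them by measuring errors in a norm that combines an $\ell_1$ term with a nuclear norm term. In this norm the sampling fluctuation is a small multiple of the error at every scale, which forces the error to vanish. Our contributions are as follows.

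**Exact Recovery Theory:** Theorems 1 and 2 replace $\mathrm D$ in (1) by a fixed nonlinear decoder with finite distortion and scale ratio. For incoherent latent slices they allow missing entries together with any fraction below $1/2$ of randomly placed errors. This covers tensors whose tubal rank is of order $n$ under every invertible linear transform.

**Global Convergence:** For decoders aligned with a linear map, Theorem 3 gives a polynomial-time iteration that needs neither a good initialization nor the derivative or inverse of the decoder.

**Adaptive Output Layer:** Theorem 4 proves exact recovery at a higher sampling rate when the output layer is optimized too, within a family that fixes the latent coordinates.

Section 2 collects notation, Section 3 introduces the models, and Section 4 states the guarantees. Section 5 gives examples and limitations, and Section 6 concludes. The theorems are proved in the supplementary material after the references.

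## 2 Notations and Preliminaries

Throughout, $n\ge2$, $1\le r_3\le n_3$, and $C$ denotes universal constants. For $\mathcal B\in\mathbb R^{n\times n\times r_3}$, the frontal slices are $\mathrm B_k$ and the tubes are $\mathcal B_{ij}\in\mathbb R^{r_3}$. We put $\|\mathcal B\|_*=\sum_k\|\mathrm B_k\|_*$ and $\|\mathcal B\|=\max_k\|\mathrm B_k\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

The tensor $\mathcal B\times_3\mathrm D$ has tubes $\mathrm D\mathcal B_{ij}$. This operation preserves inner products when $\mathrm D^T\mathrm D=\mathrm I$. For a map $g$, the tensor $g(\mathcal B)$ has tubes $g(\mathcal B_{ij})$. Entries of an $n\times n\times n_3$ tensor are indexed by $a=(i,j,l)$, and $\mathcal P_\Omega$ zeroes the entries outside $\Omega$.

Let $\mathrm U_k\mathrm S_k\mathrm V_k^T$ be the compact SVD of the $k$-th slice of the true latent tensor $\mathcal B_0$. Its polar tensor $\mathcal Q(\mathcal B_0)$ has slices $\mathrm U_k\mathrm V_k^T$, and $\mathcal Q(\mathcal B)$ is defined likewise for any $\mathcal B$. The orthogonal projection $\mathcal P^\perp$ maps the $k$-th slice $\mathrm X_k$ to $(\mathrm I-\mathrm U_k\mathrm U_k^T)\mathrm X_k(\mathrm I-\mathrm V_k\mathrm V_k^T)$, and $\mathcal P$ is its complement. The usual subgradient inequality [Candès *et al.*, 2011], summed over slices, reads

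$$\|\mathcal B_0+\Delta\|_*-\|\mathcal B_0\|_*\ge\langle\mathcal Q(\mathcal B_0),\Delta\rangle+\|\mathcal P^\perp\Delta\|_*. \tag{2}$$

For $m\ge2$ write $\|X\|_{L^m}=(\mathbb E|X|^m)^{1/m}$. We use four standard facts.

**(F1)** Let $Y,Y'$ be continuous centered Gaussian processes on a compact set, both vanishing at a common point. If $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$, then $\|\sup|Y|\|_{L^m}\le C\|\sup|Y'|\|_{L^m}$.

Indeed, the Sudakov–Fernique inequality gives $\mathbb E\sup|Y|\le2\mathbb E\sup|Y'|$. By Gaussian concentration, passing to the $L^m$ norm adds at most $C\sqrt m\sup_t\|Y_t\|_{L^2}\le C'\sup_t\|Y'_t\|_{L^m}$. See [Ledoux and Talagrand, 1991, Chapter 3].

**(F2)** If a random set $\Gamma$ contains each index independently with probability at most $p$, and $c_a\ge0$, then $\|\sum_{a\in\Gamma}c_a\|_{L^m}\le C(p\sum_ac_a+m\max_ac_a)$. This is the moment form of the Chernoff bound.

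**(F3)** Let an $n\times n$ matrix $\mathrm X$ have independent centered Gaussian entries whose variances sum to at most $v$ in each row and column. Then $\mathbb P(\|\mathrm X\|\ge u)\le2ne^{-u^2/(2v)}$ [Tropp, 2012, Theorem 1.5]. Hence $\|\mathrm X\|$ has $L^m$ norm at most $C\sqrt{vm}$ for $m\ge\log(2n)$.

**(F4)** For at most $e^m$ random variables, $\|\max_s|X_s|\|_{L^m}\le e\max_s\|X_s\|_{L^m}$.

## 3 Tensor Recovery via Nonlinear Tensor Nuclear Norm Minimization

### 3.1 Modeling Motivation

Take $r_3=n_3=2$ and

$$(\mathcal B_0)_{ij}=(n+i,\ n+j-1)^T,\qquad g(b)=5b+\max\{b_1-b_2,0\}\,(1,1)^T. \tag{3}$$

Both latent slices have rank one. Each frontal slice of $\mathcal T_0=g(\mathcal B_0)$ is a rank-one matrix plus a unit triangular matrix, so it has rank at least $n-1$. Under every invertible linear transform, the tubal rank of $\mathcal T_0$ is therefore at least $(n-1)/2$, and the linear guarantees require at least of order $n^2$ entries.

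We will show that $O(n\log n)$ random entries suffice. At that rate only $O(\log^2n)$ tubes are fully observed on average, so the problem cannot be reduced to matrix completion by inverting $g$ tube by tube.

### 3.2 Nonlinear Transformation

**Definition 1** (distortion). *Fix a COM $\mathrm D\in\mathbb R^{n_3\times r_3}$ with rows $d_l^T$, and matrices $\mathrm M_1,\dots,\mathrm M_{n_3}$ with $r_3$ columns and $\sum_l\mathrm M_l^T\mathrm M_l\preceq\mathrm I$. A decoder $g:\mathbb R^{r_3}\to\mathbb R^{n_3}$ has distortion $L\ge1$ if, for all $b,b',l$,*

$$\|g(b)-g(b')\|_1\ge\|\mathrm D(b-b')\|_1,\qquad|g_l(b)-g_l(b')|\le L\|\mathrm M_l(b-b')\|_2. \tag{4}$$

The ATNN decoder $g(b)=\mathrm Db$ has $L=1$ with $\mathrm M_l=d_l^T$. Every bi-Lipschitz map has finite distortion after multiplication by a constant. Differentiability is not required.

**Definition 2** (scale ratio). *Let $h_{ij}(x)=g((\mathcal B_0)_{ij}+x)-g((\mathcal B_0)_{ij})$. The decoder has scale ratio $\kappa\ge3$ at $\mathcal B_0$ if there are $\beta_0,\beta_1>0$ with $\beta_0\beta_1\le\kappa$, and positively homogeneous maps $f^0_{ij},f^1_{ij}$ of degree one, such that for all $i,j,x$,*

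$$\|h_{ij}(x)-f^0_{ij}(x)\|_1\le\beta_0\|x\|_2^2,\qquad\|h_{ij}(x)-f^1_{ij}(x)\|_1\le\beta_1. \tag{5}$$

Linear decoders have $\kappa=3$. Affine maps, ReLU, leaky ReLU, softplus and tanh admit both approximations at every point, with Lipschitz $f^0$ and $f^1$. This property is preserved by composition, so networks built from these maps have finite $\kappa$. The parameter enters our bounds through

$$\Lambda:=\log(nn_3\log\kappa).$$

Thus $\Lambda=O(\log(nn_3))$ even when $\kappa$ is exponential in a power of $n$.

### 3.3 Tensor Recovery Models

Let $\mathcal T_0=g(\mathcal B_0)$, with $g$ and $\mathcal B_0$ fixed before sampling. Each entry belongs to the observed set $\Omega$ independently with probability $p$. Each observed entry belongs to the corrupted set $\Omega_0$ independently with probability $\rho$. We see $\mathcal P_\Omega(\mathcal Y)$, where $\mathcal Y=\mathcal T_0+\mathcal E_0$ and $\mathcal E_0$ is supported in $\Omega_0$. The values of $\mathcal E_0$ are arbitrary and may depend on $\Omega$, $\Omega_0$ and $\mathcal T_0$.

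The TC model, for $\rho=0$, is

$$\min_{\mathcal B}\|\mathcal B\|_*\quad s.t.\quad\mathcal P_\Omega(g(\mathcal B))=\mathcal P_\Omega(\mathcal Y). \tag{6}$$

The TRPCA model, with missing entries allowed, is

$$\min_{\mathcal B}\ \Phi(\mathcal B):=\|\mathcal B\|_*+\lambda\|\mathcal P_\Omega(\mathcal Y-g(\mathcal B))\|_1. \tag{7}$$

For $g(b)=\mathrm Db$ these are the ATNN models with $\mathrm D$ held fixed. Section 5.3 explains why the ATNN theorems must be read in that way.

### 3.4 Optimization

Both models are nonconvex in general. To solve them we replace the Jacobian of $g$ by one fixed matrix, an idea used in [Kakade *et al.*, 2011; Joshi *et al.*, 2021].

**Definition 3** (alignment). *A decoder as in Definition 1 is $\omega$-aligned with $\mathrm A\in\mathbb R^{n_3\times r_3}$ if, for all $b,x,l$ and $h=g(b+x)-g(b)$,*

$$\|h\|_1-\|h-\mathrm Ax\|_1\ge\max\{\|\mathrm Dx\|_1,\ \|\mathrm Ax\|_1/\omega\},\qquad|(\mathrm Ax)_l|\le L\|\mathrm M_lx\|_2. \tag{8}$$

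The ATNN decoder is $1$-aligned with $\mathrm D$. Define

$$\mathcal G(\mathcal B)=\mathcal Q(\mathcal B)+\lambda\,\mathcal P_\Omega\big(\operatorname{sign}(g(\mathcal B)-\mathcal Y)\big)\times_3\mathrm A^T.$$

With the geometric step sizes of [Goffin, 1977], we iterate

$$\mathcal B^{(t+1)}=\mathcal B^{(t)}-\vartheta\eta_t\frac{\mathcal G(\mathcal B^{(t)})}{\|\mathcal G(\mathcal B^{(t)})\|_F},\qquad\eta_t=\eta_0(1-\vartheta^2)^{t/2},\qquad\vartheta=\frac1{6n^2n_3^{3/2}}. \tag{9}$$

The iterate is left unchanged if $\mathcal G$ vanishes. One step uses $r_3$ matrix SVDs, as in ATNN, together with one evaluation of $g$ and one multiplication by $\mathrm A^T$ per tube.

## 4 Theoretical Guarantees

### 4.1 Tensor Incoherence Condition

Let $\mathbb D$ consist of the vectors $d_l$ and all vectors $\mathrm M_l^Tx$ with $\|x\|_2\le1$.

**Definition 4** (tensor incoherence). *Suppose the slices of $\mathcal B_0$ have rank at most $R$, where $R\ge1$. Then $\mathcal B_0$ is $\mu$-incoherent if, for all $z\in\mathbb D$ and all $i$,*

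$$\sum_kz_k^2\|\mathrm U_k^Te_i\|_2^2\le\frac{\mu R}n,\quad\sum_kz_k^2\|\mathrm V_k^Te_i\|_2^2\le\frac{\mu R}n,\quad\|\mathcal Q(\mathcal B_0)\times_3\mathrm D\|_\infty\le\frac{\sqrt{\mu R}}n, \tag{10}$$

*and $\|z\|_\infty^2\le\mu R$.*

The last requirement is automatic if $\mu R\ge1$. It is also automatic if no latent slice vanishes, as one sees by summing the first inequality over $i$.

For $g(b)=\mathrm Db$, (10) is the incoherence condition of [Peng *et al.*, 2025] under two conventions. The first two inequalities are imposed at every position $l$ of the tube, as in [Song *et al.*, 2023]. The third, printed there with a Frobenius norm, is read entrywise as in [Lu *et al.*, 2019].

### 4.2 Main Results

In Theorems 1–3, $g$ has distortion $L$ and scale ratio $\kappa$, and $\mathcal B_0$ is $\mu$-incoherent. The constants $c_0,c_1$ are universal.

**Theorem 1** (TC Theorem). *If $\rho=0$ and $p\ge c_0L^2\mu R\Lambda/n$, then $\mathcal B_0$ is the unique global minimizer of (6) with probability at least $1-(nn_3)^{-10}$.*

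**Theorem 2** (TRPCA Theorem). *Let $\gamma=1-2\rho>0$, and suppose that*

$$p\ge\frac{c_0L^2\mu R\Lambda}{\gamma^2n},\qquad\lambda=\frac{2\sqrt{\mu R}}{np\gamma}. \tag{11}$$

*With probability at least $1-(nn_3)^{-10}$, for every $\mathcal E_0$ supported in $\Omega_0$ and every $\mathcal B$,*

$$\Phi(\mathcal B)-\Phi(\mathcal B_0)\ge\frac{\sqrt{\mu R}}{2n}\,\|(\mathcal B-\mathcal B_0)\times_3\mathrm D\|_1. \tag{12}$$

*In particular, $\mathcal B_0$ is the unique global minimizer of (7).*

One may enlarge $\mu$ until the first inequality in (11) is an equality. Hence $\lambda=2/(L\sqrt{c_0pn\Lambda})$ also works, and this choice needs no knowledge of $\mu$, $R$ or $\rho$.

For $p=1$, the theorem also holds for a uniformly random support of cardinality $\rho n^2n_3$, with twice the failure probability. This is because its conclusion passes to subsets of $\Omega_0$, and a binomial variable with integer mean is at least its mean with probability at least $1/2$.

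For $g(b)=\mathrm Db$ and $n_3$ polynomial in $n$, the two theorems give

$$p\gtrsim\frac{\mu R\log n}{n}\quad\text{for TC},\qquad R\lesssim\frac{(1-2\rho)^2n}{\mu\log n}\quad\text{for TRPCA}.$$

So the linear case saves one logarithm in each ATNN bound and allows every $\rho<1/2$. Our $\lambda$ is of order $(n\log n)^{-1/2}$, whereas theirs is $n^{-1/2}$.

The hypotheses can also be stated without reference matrices. Call $\mathcal B_0$ *slice-wise $\mu_0$-incoherent*, with $\mu_0\ge1$, if its slices have rank at most $R$ and, for all $i,k$,

$$\|\mathrm U_k^Te_i\|_2^2,\ \|\mathrm V_k^Te_i\|_2^2\le\mu_0R/n,\qquad\|\mathrm U_k\mathrm V_k^T\|_\infty\le\sqrt{\mu_0R}/n.$$

**Corollary 1.** *Let $\mathcal B_0$ be slice-wise $\mu_0$-incoherent. Suppose $g$ has scale ratio $\kappa$ and*

$$\|g(b)-g(b')\|_1\ge\sqrt{n_3}\,\|b-b'\|_2,\qquad\|g(b)-g(b')\|_\infty\le L\|b-b'\|_2/\sqrt{n_3}. \tag{13}$$

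*Then Theorems 1 and 2 apply with $\mu=2\mu_0r_3/n_3$. An expected number $2c_0\gamma^{-2}L^2\mu_0\Lambda\cdot nRr_3$ of observations therefore suffices.*

The latent tensor has of order $nRr_3$ degrees of freedom. The factor $L$ may grow with the dimensions, as in Section 5.2.

**Theorem 3** (Convergence Theorem). *Suppose also that $g$ is $\omega$-aligned with $\mathrm A$, and that (11) holds with $\gamma=1-(1+\omega)\rho>0$. With probability at least $1-(nn_3)^{-10}$, for every $\mathcal E_0$ supported in $\Omega_0$, every $\mathcal B^{(0)}$ and every $\eta_0\ge\|\mathcal B^{(0)}-\mathcal B_0\|_F$, iteration (9) satisfies*

$$\|\mathcal B^{(t)}-\mathcal B_0\|_F\le\eta_0(1-\vartheta^2)^{t/2}\qquad\text{for all }t\ge0.$$

Accuracy $\delta$ thus takes $O(n^4n_3^3\log(\eta_0/\delta))$ steps. This establishes polynomial complexity, and we make no claim about practical speed.

Finally, we let the data choose the output layer. Fix a $1$-Lipschitz feature map $\phi:\mathbb R^{r_3}\to\mathbb R^s$ and put $g_{\mathrm W}=\mathrm W\phi$. Let $\mathbb W$ be a set of $n_3\times s$ matrices whose rows have norm at most $L/\sqrt{n_3}$, with $L\ge1$, such that

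$$\|\mathrm W\phi(b)-\mathrm W'\phi(b')\|_1\ge\sqrt{n_3}\,\|b-b'\|_2\qquad\text{for all }\mathrm W,\mathrm W'\in\mathbb W\text{ and all }b,b'. \tag{14}$$

This says that a complete tube determines its code, whichever layer produced it.

**Theorem 4** (Adaptive Theorem). *Let $\mathcal T_0=g_{\mathrm W_0}(\mathcal B_0)$ with $\mathrm W_0\in\mathbb W$ unknown and $\mathcal B_0$ slice-wise $\mu_0$-incoherent. Suppose that every $g_{\mathrm W}$, $\mathrm W\in\mathbb W$, has scale ratio $\kappa$ at $\mathcal B_0$. Suppose also that the projection of each $e_ie_j^T$ onto the span of the frontal slices of $\phi(\mathcal B_0)$ has squared norm at most $\mu_0Rr_3/(nn_3)$. Take $\lambda$ as in (11), with $\mu=2\mu_0r_3/n_3$ and $\gamma=1-2\rho>0$. If*

$$p\ge c_1\gamma^{-2}L^2\mu_0R\,r_3s\,n^{-1}\log(Lnn_3\log\kappa), \tag{15}$$

*then, with probability at least $1-(nn_3)^{-10}$, the pair $(\mathcal B_0,\mathrm W_0)$ minimizes (7) jointly over $\mathcal B$ and $g\in\{g_{\mathrm W}:\mathrm W\in\mathbb W\}$. Moreover, every joint minimizer has $\mathcal B=\mathcal B_0$ and $g_{\mathrm W}(\mathcal B)=\mathcal T_0$.*

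## 5 Examples and Limitations

### 5.1 The Motivating Tensor

In (3) take $\mathrm D=\mathrm I$, $\mathrm M_l=\mathrm I/\sqrt2$ and $\mathrm A=5\mathrm I$. Then $\|h-\mathrm Ax\|_1\le2\|x\|_1$ and $\|h\|_1\ge3\|x\|_1$. Hence (4) and (8) hold with $L=10$ and $\omega=5$.

At the true codes, $b_1-b_2$ is an integer of size at most $n$, so (5) holds with $\beta_0=4$ and $\beta_1=2n$. Also $R=1$ and $\mu=4$. Therefore $O(n\log n)$ entries suffice for any fixed $\rho<1/2$, and iteration (9) succeeds for any fixed $\rho<1/6$.

### 5.2 Network Decoders

Let $\phi:\mathbb R^{r_3}\to\mathbb R^s$ be $K$-Lipschitz, and suppose that $\langle\phi(b+x)-\phi(b),\mathrm Ox\rangle\ge\|x\|_2^2$ for some COM $\mathrm O$. One example is a layer $\sigma(\mathrm Ob+c)$ whose activation has slopes in $[1,K]$. Another is $\phi(b)=(b,\psi(b))$, where $\psi$ is a Lipschitz network of any depth.

Let $\mathrm W$ have rows of norm at most $\sqrt{\nu/n_3}$ and satisfy

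$$\big|\,\|\mathrm Wy\|_1/\sqrt{n_3}-\|y\|_2\big|\le\|y\|_2/(8K^2)\qquad\text{for all }y.$$

A scaled Gaussian matrix does so with high probability when $n_3\ge CK^4s$ [Plan and Vershynin, 2014, Lemma 2.1], with $\nu=O(s+\log n_3)$.

Then $g=4K\mathrm W\phi$ satisfies (13) with $L=4K^2\sqrt\nu$, and it is $5K$-aligned with $\mathrm A=4K\mathrm{WO}$. To see this, put $y=\phi(b+x)-\phi(b)$. Since $\|y-\mathrm Ox\|_2^2\le\|y\|_2^2-\|x\|_2^2$, we have $\|y\|_2-\|y-\mathrm Ox\|_2\ge\|x\|_2/(2K)$. Consequently

$$\|h\|_1-\|h-\mathrm Ax\|_1\ge4K\sqrt{n_3}\Big(\frac1{2K}-\frac{2K}{8K^2}\Big)\|x\|_2=\sqrt{n_3}\,\|x\|_2.$$

The right side dominates both $\|\mathrm Dx\|_1$ and $\|\mathrm Ax\|_1/(5K)$. The upper bounds in (8) and (13) follow from the row norms of $\mathrm W$.

For Theorem 4, take $\phi(b)=(b,\psi(b))/\sqrt2$ with $\psi$ $1$-Lipschitz, and fix a COM $\mathrm D_0$ with rows of norm at most $\sqrt{\nu/n_3}$. Let $\mathbb W$ consist of the matrices $\sqrt{2\nu}\,[\mathrm D_0,\mathrm W_1]$, where $\mathrm W_1$ obeys the same row bound and $\mathrm D_0^T\mathrm W_1=0$. Then $L=2\nu$. Condition (14) follows from $\mathrm D_0^T\mathrm W\phi(b)=\sqrt\nu\,b$ and $\|\mathrm D_0^Ty\|_2\le\sqrt{\nu/n_3}\,\|y\|_1$. Here the tubes lie on an unknown curved surface over the range of $\mathrm D_0$.

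### 5.3 Necessity of the Assumptions

**Corruption rate and logarithm.** At $\rho=1/2$, the targets $g(\mathcal B_0)$ and $g(-\mathcal B_0)$ give identically distributed data if each is corrupted with the entries of the other. The logarithm is needed already for rank-one matrices, because some row is unobserved with high probability when $p\le\log(n)/(2n)$.

**Scale ratio.** Some dependence on $\kappa$ is unavoidable. Keep $\mathcal B_0$ from (3). On the disc of radius $1/2$ about each code $(\mathcal B_0)_{ij}$, rotate the circle of radius $t$ by an angle $\theta_j(\log t)$. Leave the rest of the plane fixed. Choose $1$-Lipschitz functions $\theta_j$ that vanish for $t$ near $0$ and near $1/2$, and such that $(\theta_1,\dots,\theta_n)$ visits every point of $\{0,\pi/2\}^n$.

This map and its inverse are $2$-Lipschitz, so three times the map is a decoder with $L=9$. For $p\le n^{-1/2}$, with probability at least $1-(3/4)^n$, some row $i$ contains no fully observed tube. Choose $t$ so that each rotation in that row sends $e_1$ to an unobserved coordinate. Subtracting $t$ from row $i$ of the first latent slice then preserves the data and lowers the nuclear norm.

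**Latent coordinates.** Incoherence alone does not permit an unrestricted learned transform, even a linear one. Let $4\mid n$, let $v$ be the indicator of $n/4$ coordinates, and take the frontal slices

$$\mathrm X_1=2\cdot\mathbf 1v^T,\qquad\mathrm X_2=(e_1-e_2)v^T.$$

Under the normalized $2\times2$ Hadamard matrix, this tensor has $R=1$ and $\mu\le9$. For any orthogonal transform, $\|\mathcal B\|_*$ is at least the nuclear norm of the mode-3 unfolding, which equals $\|\mathrm X_1\|_F+\|\mathrm X_2\|_F$. The transform $\mathrm D=\mathrm I$ attains this value.

Deleting a column of $\mathrm X_2$ whose two nonzero entries are unobserved lowers this value, so TC with free $\mathrm D$ fails with high probability at $p=1/2$. Also $\|\mathrm X_2\|_1/\sqrt n<\|\mathrm X_2\|_F$, so TRPCA with free $\mathrm D$ and $\lambda=n^{-1/2}$ fails without any corruption. A further condition, such as (14), is therefore needed.

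## 6 Conclusion

Exact recovery by the transformed nuclear norm does not require a linear transform. For a fixed decoder with finite distortion and scale ratio, incoherent latent slices are recovered at the rate $L^2\mu R\Lambda/n$, even when any fixed fraction below one half of the observations is corrupted at random positions.

Three limitations remain. We keep the joint incoherence condition, which linear matrix completion does not need. Polynomial time is proved only for fixed aligned decoders. Only the output layer is learned from the observations, so fully self-supervised networks are not covered.

## Supplementary Material

Removing a Lipschitz nonlinearity by symmetrization and comparison is standard [Bartlett and Mendelson, 2002; Alquier *et al.*, 2019]. Normalizing in $\ell_1$ and bounding projected noise in $\ell_\infty$ comes from $\ell_1$ subspace embeddings [Talagrand, 1990; Cohen and Peng, 2015]. We combine these ideas with (2).

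Put

$$\tau=\frac{\mu R}n,\qquad J=\frac{\sqrt{\mu R}}n,\qquad\varepsilon=\frac1{nn_3},\qquad N(\Delta)=\|\Delta\times_3\mathrm D\|_1+J^{-1}\|\mathcal P^\perp\Delta\|_*.$$

Then $N$ is a norm and $N(\Delta)\ge\|\Delta\|_F$. Some entry of $\mathrm D$ has square at least $1/n_3$, so $\mu R\ge1/n_3$ and $\varepsilon\le\tau$.

The first two inequalities in (10) give

$$\|\mathcal P(e_i\otimes e_j\otimes z)\|_F^2\le2\tau\qquad\text{for all }z\in\mathbb D. \tag{16}$$

The third, together with (2), gives

$$\|\mathcal B_0+\Delta\|_*-\|\mathcal B_0\|_*\ge\|\mathcal P^\perp\Delta\|_*-J\|\Delta\times_3\mathrm D\|_1. \tag{17}$$

Both lemmas below use the following setting.

- The weights $w_a\in[-1,1]$ are independent, with $\mathbb P(w_a\ne0)\le p$. We write $\bar w_a=w_a-\mathbb Ew_a$.
- The number $m\ge\max\{2,\log(n^2n_3)\}$ satisfies $p\ge\tau m$.
- The fixed subspace $\mathbb S\subset\mathbb R^{n\times n\times n_3}$ has an orthogonal projection $\Pi$ with diagonal entries at most $2\tau$. Only Theorem 4 needs $\mathbb S\ne\{0\}$.

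### A Deviation at One Scale

**Lemma 1.** *Let deterministic functions $\varphi_a:\mathbb R^{r_3}\times\mathbb R\to\mathbb R$ satisfy $\varphi_a(0,0)=0$ and*

$$|\varphi_a(x,y)-\varphi_a(x',y')|\le\|\mathrm M_l(x-x')\|_2+|y-y'|.$$

*There is a universal $C_1$ such that, with probability at least $1-e^{-m}$,*

$$X:=\sup_{N(\Delta)\le1}\ \sup_{\mathcal Z\in\mathbb S,\ \|\mathcal Z\|_1\le1}\Big|\sum_a\bar w_a\varphi_a(\Delta_{ij},\mathcal Z_a)\Big|\le C_1\sqrt{p\tau m}.$$

*Proof.* Let $\xi_a$ be independent standard Gaussians, and put $Y(\Delta,\mathcal Z)=\sum_a\xi_aw_a\varphi_a(\Delta_{ij},\mathcal Z_a)$. Symmetrization, followed by Jensen's inequality in the variables $|\xi_a|$, gives

$$\|X\|_{L^m}\le\sqrt{2\pi}\,\big\|\sup|Y|\big\|_{L^m}.$$

Condition on the weights and let $\Gamma=\{a:w_a\ne0\}$. With independent standard Gaussian vectors $\zeta_a$ and scalars $\zeta'_a$, define

$$\Xi_{ij}=\sum_{l:(i,j,l)\in\Gamma}\mathrm M_l^T\zeta_{ijl},\qquad\Xi'_a=\mathbf 1_{a\in\Gamma}\,\zeta'_a,\qquad Y'=\sqrt2\big(\langle\Xi,\Delta\rangle+\langle\Xi',\mathcal Z\rangle\big).$$

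The Lipschitz condition and $(u+v)^2\le2u^2+2v^2$ show that the increments of $Y'$ dominate those of $Y$. Both processes vanish at the origin, so (F1) applies conditionally on the weights. Moreover,

$$\langle\Xi,\Delta\rangle=\langle(\mathcal P\Xi)\times_3\mathrm D,\ \Delta\times_3\mathrm D\rangle+\langle\Xi,\mathcal P^\perp\Delta\rangle,\qquad\langle\Xi',\mathcal Z\rangle=\langle\Pi\Xi',\mathcal Z\rangle.$$

Averaging over the weights, we obtain

$$\|X\|_{L^m}\le C\,\Big\|\ \|(\mathcal P\Xi)\times_3\mathrm D\|_\infty+J\|\Xi\|+\|\Pi\Xi'\|_\infty\Big\|_{L^m}. \tag{18}$$

*First term.* An entry of $(\mathcal P\Xi)\times_3\mathrm D$ equals $\langle\Xi,\mathcal K\rangle$, where $\mathcal K=\mathcal P(e_{i'}\otimes e_{j'}\otimes d_{l'})$. Given $\Gamma$, it is Gaussian with variance $\sum_{a\in\Gamma}c_a$, where $c_a=\|\mathrm M_l\mathcal K_{ij}\|_2^2$. By (16), $\sum_ac_a\le\|\mathcal K\|_F^2\le2\tau$ and

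$$\sqrt{c_a}=\sup_{\|x\|_2\le1}\langle\mathcal P(e_i\otimes e_j\otimes\mathrm M_l^Tx),\mathcal K\rangle\le2\tau.$$

By (F2), the entry has $L^m$ norm at most $C\sqrt m\,(p\tau+m\tau^2)^{1/2}\le C'\sqrt{p\tau m}$. Fact (F4) extends this bound to the maximum over all entries.

*Second term.* Given $\Gamma$, the $k$-th slice of $\Xi$ has independent Gaussian entries with variances $\sum_{l:(i,j,l)\in\Gamma}\|\mathrm M_le_k\|_2^2$. The total variance in a row or column has the form in (F2). Its coefficients sum to at most $n$. Each coefficient is at most $\mu R=n\tau$, by the last requirement of Definition 4.

This total therefore has $L^m$ norm at most $C(pn+mn\tau)\le2Cpn$. By (F3) and (F4), $J\|\Xi\|$ has $L^m$ norm at most $CJ\sqrt{pnm}=C\sqrt{p\tau m}$.

*Third term.* The entry $(\Pi\Xi')_{a'}$ has conditional variance $\sum_{a\in\Gamma}\Pi_{aa'}^2$. These coefficients sum to $\Pi_{a'a'}\le2\tau$, and each is at most $4\tau^2$. The estimate for the first term applies unchanged.

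Thus $\|X\|_{L^m}\le C\sqrt{p\tau m}$. Markov's inequality at level $e\|X\|_{L^m}$ completes the proof. ∎

### B Deviation at All Scales

**Lemma 2.** *Let $g$ satisfy the upper bound in (4) and have scale ratio $\kappa$. Let $\mathrm A$ satisfy $|(\mathrm Ax)_l|\le L\|\mathrm M_lx\|_2$, which includes $\mathrm A=0$. Let $F:\mathbb R^2\to\mathbb R$ be positively homogeneous, with*

$$|F(u,v)-F(u',v')|\le2|u-u'|+|v-v'|.$$

*Write $\mathcal H=g(\mathcal B_0+\Delta)-g(\mathcal B_0)$ and $C_2=6C_1+4$. With probability at least $1-5e^{\Lambda-m}$, for all $\Delta$ and all $\mathcal Z\in\mathbb S$,*

$$\Big|\sum_a\bar w_aF\big(\mathcal H_a+\mathcal Z_a,\ (\Delta\times_3\mathrm A)_a\big)\Big|\le C_2\sqrt{p\tau m}\,\big(L\,N(\Delta)+\|\mathcal Z\|_1\big). \tag{19}$$

*Proof.* Call $t=N(\Delta)+\|\mathcal Z\|_1/L$ the size of the pair $(\Delta,\mathcal Z)$. The case $t=0$ is trivial. Set

$$t_q=\frac{2^q\varepsilon}{2\beta_0},\qquad0\le q\le q_*:=\lceil\log_2(4n^4n_3^2\kappa)\rceil.$$

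Then $t_{q_*}\ge2n^2\beta_1/\varepsilon$ and $q_*+1\le5nn_3\log\kappa=5e^\Lambda$.

For each $q$, apply Lemma 1 to

$$\varphi_a(x,y)=\frac1{3Lt_q}F\big((h_{ij}(t_qx))_l+Lt_qy,\ t_q(\mathrm Ax)_l\big).$$

By a union bound, the following holds with the stated probability for every $q$: the left side of (19) is at most $3C_1L\sqrt{p\tau m}\,t_q$ for all pairs of size at most $t_q$. If $t_0\le t\le t_{q_*}$, choosing $t_q\in[t,2t]$ proves (19).

Otherwise let $t'$ be the nearer of $t_0$ and $t_{q_*}$. Multiply the pair by $t'/t$, and let $\mathcal H'$ be the corresponding increment of $g$. Since $\|\Delta/t\|_F\le1$, (5) gives

$$\Big\|\frac{\mathcal H}t-\frac{\mathcal H'}{t'}\Big\|_1\le\begin{cases}\beta_0(t+t_0)\le\varepsilon,&t<t_0,\\[2pt] n^2\beta_1(1/t+1/t_{q_*})\le\varepsilon,&t>t_{q_*}.\end{cases}$$

Divide the sum in (19) for each of the two pairs by its size. By homogeneity of $F$ and $|\bar w_a|\le2$, the results differ by at most $4\varepsilon$. Finally, $\varepsilon\le\tau\le L\sqrt{p\tau m}$, so (19) follows from the bound at size $t'$. ∎

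### C Proofs of Theorems 1 and 2 and Corollary 1

Take $m=15\Lambda$ and $c_0=960C_2^2$. Then (11) gives $p\ge\tau m$ and

$$C_2L\sqrt{p\tau m}\le p\gamma/8,\qquad\lambda=2J/(p\gamma). \tag{20}$$

Since $e^\Lambda\ge nn_3\ge2$, even two applications of Lemma 2 fail with total probability at most $10e^{-14\Lambda}\le(nn_3)^{-10}$.

Let $w_a$ be $1$ on $\Omega\setminus\Omega_0$, $-1$ on $\Omega_0$, and $0$ elsewhere. Then $\mathbb Ew_a=p\gamma$. For $\mathcal B=\mathcal B_0+\Delta$, the triangle inequality on $\Omega_0$ gives

$$\|\mathcal P_\Omega(\mathcal Y-g(\mathcal B))\|_1-\|\mathcal P_\Omega(\mathcal Y-\mathcal T_0)\|_1\ge\sum_aw_a|\mathcal H_a|. \tag{21}$$

The right side does not involve the values of $\mathcal E_0$. Apply Lemma 2 with $F(u,v)=|u|$, $\mathrm A=0$ and $\mathbb S=\{0\}$. By (20) and the lower bound in (4),

$$\sum_aw_a|\mathcal H_a|\ge p\gamma\|\Delta\times_3\mathrm D\|_1-\frac{p\gamma}4N(\Delta).$$

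Multiplying by $\lambda$ and adding (17), we get

$$\Phi(\mathcal B)-\Phi(\mathcal B_0)\ge\|\mathcal P^\perp\Delta\|_*+J\|\Delta\times_3\mathrm D\|_1-\frac J2N(\Delta)=\frac J2N(\Delta).$$

This proves Theorem 2. When $\rho=0$, $\Phi$ equals $\|\cdot\|_*$ on the feasible set of (6), which proves Theorem 1.

For Corollary 1, put $k_0=\lfloor n_3/r_3\rfloor\ge n_3/(2r_3)$. Form $\mathrm D$ by stacking $k_0$ copies of $\mathrm I/\sqrt{k_0}$ and adding zero rows, and take $\mathrm M_l=\mathrm I/\sqrt{n_3}$. Since $\|\mathrm Dx\|_1\le\sqrt{n_3}\|x\|_2$, (13) implies (4). Every $z\in\mathbb D$ has $\|z\|_2^2\le1/k_0$, and

$$\|\mathcal Q(\mathcal B_0)\times_3\mathrm D\|_\infty\le\frac{\sqrt{\mu_0R/k_0}}n.$$

Hence Definition 4 holds with $\mu=2\mu_0r_3/n_3$. ∎

### D Proof of Theorem 3

Keep $m$ and $c_0$ as above, so that (20) holds with the present $\gamma$. Let $\Delta=\mathcal B-\mathcal B_0$, $\mathcal V=\Delta\times_3\mathrm A$ and $\Theta=\|\mathcal H\|_1-\|\mathcal H-\mathcal V\|_1$.

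We have $\langle\mathcal Q(\mathcal B),\Delta\rangle\ge\|\mathcal B\|_*-\|\mathcal B_0\|_*$. For all real $u,v$, we also have $\operatorname{sign}(u)v\ge|u|-|u-v|$. Therefore

$$\langle\mathcal G(\mathcal B),\Delta\rangle\ge\|\mathcal B\|_*-\|\mathcal B_0\|_*+\lambda\Big[\sum_{a\in\Omega\setminus\Omega_0}\big(|\mathcal H_a|-|\mathcal H_a-\mathcal V_a|\big)-\sum_{a\in\Omega_0}|\mathcal V_a|\Big].$$

Apply Lemma 2 twice. The first application uses $F=|u|-|u-v|$ and the indicator weights of $\Omega\setminus\Omega_0$. The second uses $F=|v|$ and the indicator weights of $\Omega_0$. By (20) and (8), the bracket is at least

$$p(1-\rho)\Theta-p\rho\|\mathcal V\|_1-\frac{p\gamma}4N(\Delta)\ \ge\ p\gamma\Theta-\frac{p\gamma}4N(\Delta).$$

Since $\Theta\ge\|\Delta\times_3\mathrm D\|_1$, inequality (17) yields, for every $\mathcal B$,

$$\langle\mathcal G(\mathcal B),\Delta\rangle\ge\frac J2N(\Delta)\ge\frac J2\|\Delta\|_F. \tag{22}$$

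In particular, $\mathcal G$ can vanish only at $\mathcal B_0$.

Next, $\|\mathrm A\|\le L$ by (8), $J\ge1/(n\sqrt{n_3})$, and $p\gamma\ge L^2\tau\ge L/(nn_3)$. Hence

$$\|\mathcal G(\mathcal B)\|_F\le\sqrt{nr_3}+\lambda Ln\sqrt{n_3}\le3Jn^2n_3^{3/2}=\frac J{2\vartheta}.$$

Suppose that $\delta_t:=\|\mathcal B^{(t)}-\mathcal B_0\|_F\le\eta_t$. Then (9) and (22) give

$$\delta_{t+1}^2\le\delta_t^2-2\vartheta^2\eta_t\delta_t+\vartheta^2\eta_t^2.$$

The right side is convex in $\delta_t$. At the endpoints of $[0,\eta_t]$ it equals $\vartheta^2\eta_t^2$ and $(1-\vartheta^2)\eta_t^2$. Since $\vartheta^2\le1/2$, we obtain $\delta_{t+1}\le\eta_{t+1}$, and induction finishes the proof. ∎

### E Proof of Theorem 4

Use $\mathrm D$, $\mathrm M_l$ and $\mu$ from the proof of Corollary 1, and the weights from (21). Let $\mathbb S$ be the space of tensors whose frontal slices lie in the span of those of $\phi(\mathcal B_0)$. By hypothesis, its projection has diagonal entries at most $2\tau$.

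Choose an $(\varepsilon/\sqrt{n_3})$-net $\mathbb W'\subset\mathbb W$ for the norm given by the largest row length. The volume bound gives $|\mathbb W'|\le(3Lnn_3)^{n_3s}$. Put

$$m=15\Lambda+n_3s\log(3Lnn_3).$$

For large enough $c_1$, (15) implies $p\ge\tau m$ and $(3C_2+2)L\sqrt{p\tau m}\le p\gamma/4$. Apply Lemma 2 with $F=|u|$ and $\mathrm A=0$ to every $g_{\mathrm W'}$ with $\mathrm W'\in\mathbb W'$. The total failure probability is at most $5e^{-14\Lambda}$.

Take any $\mathcal B=\mathcal B_0+\Delta$ and $\mathrm W\in\mathbb W$, and let $\mathrm W'$ be a nearest point of the net. Define

$$\mathcal H_{\mathrm W}=g_{\mathrm W}(\mathcal B)-g_{\mathrm W}(\mathcal B_0),\qquad\mathcal Z=g_{\mathrm W}(\mathcal B_0)-\mathcal T_0\in\mathbb S.$$

Put $\mathcal R=\mathcal H_{\mathrm W}+\mathcal Z=g_{\mathrm W}(\mathcal B)-\mathcal T_0$ and $t=\|\mathcal R\|_1+J^{-1}\|\mathcal P^\perp\Delta\|_*$. By (14),

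$$\|\Delta\times_3\mathrm D\|_1\le\sqrt{n_3}\sum_{i,j}\|\Delta_{ij}\|_2\le\|\mathcal R\|_1. \tag{23}$$

Since $\phi$ is $1$-Lipschitz, it follows that

$$N(\Delta)\le t,\qquad\|\mathcal H_{\mathrm W}\|_1\le Lt,\qquad\|\mathcal Z\|_1\le2Lt,\qquad\|\mathcal H_{\mathrm W}-\mathcal H_{\mathrm W'}\|_1\le\varepsilon t.$$

Inequality (19) for $\mathrm W'$ now gives

$$\Big|\sum_a\bar w_a|\mathcal R_a|\Big|\le3C_2L\sqrt{p\tau m}\,t+2\varepsilon t\le\frac{p\gamma t}4.$$

Combine this with (17), (23), and (21) with $\mathcal R$ in place of $\mathcal H$. The objective at $(\mathcal B,\mathrm W)$ exceeds its value at $(\mathcal B_0,\mathrm W_0)$ by at least

$$\|\mathcal P^\perp\Delta\|_*-J\|\mathcal R\|_1+2J\|\mathcal R\|_1-\frac{Jt}2=\frac{Jt}2.$$

So $(\mathcal B_0,\mathrm W_0)$ is a minimizer, and every minimizer has $t=0$. Then $\mathcal R=0$, and (23) gives $\Delta=0$. ∎
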